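# Reliability of M.L.E. using prior survey in multinomial distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coarse prior survey lowers the Kullback–Leibler risk of the multinomial M.L.E. once the size $n$ of the present survey is large. We ask whether it also lowers the probability that the loss exceeds a given tolerance, and find that it does the opposite. In the worst case over the cell probabilities, one prior observation halves the exponential rate of this probability. A prior survey of comparable size reduces the exponent from order $n$ to order $\sqrt n$. For every fixed table and every small tolerance, the rate strictly decreases as the prior survey grows. Benefit turns into harm at a tolerance of order $\sqrt{(\log n)/n}$, whose constant we find. Finally, we show that every estimator pays for a first-order gain in risk with a larger error probability. We determine the exact trade-off, which is attained by trimming the pooled weights.

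MSC(2010) *Subject Classification*: Primary 62F12; Secondary 60F10

## 1 Introduction

The value of combining surveys is usually measured by expected loss. Sheena [14] studied a multinomial sample accompanied by a prior survey on coarser categories. In that setting, pooling lowers the risk of the maximum likelihood estimator (MLE) in large samples, although it can raise the risk when the present survey is small. Sheena [15] treated known probability sums. Hamura [9] proved that aggregated observations can improve the Jeffreys Bayes estimator under the divergence with reversed arguments.

A survey is often planned by another criterion: the loss should exceed a tolerance $\epsilon$ only with small probability. For one multinomial sample, this probability is at most $e^{-n\epsilon}$ times a polynomial in $n$, whatever the cell probabilities are (Csiszár [5]). Mardia et al. [12], Agrawal [1], and Guo and Richardson [8] sharpened the polynomial factor.

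Comparing estimators by such exponential rates goes back to Bahadur [3]. In curved families the MLE need not attain the best rate (Fu [7], Kester and Kallenberg [11], Akahira [2]). Those works compare estimators within one experiment. We ask what happens to the error probability when a prior survey is added, and whether its information can be used without making large errors more likely. We know of no earlier answer to these questions.

We use the two-stage model of [14] with full models at both stages. There are $I\ge2$ groups, and group $i$ has $J_i\ge2$ cells with probabilities $m_{ij}>0$. Put
$$
q_i\triangleq\sum_jm_{ij},\qquad p_{ij}\triangleq m_{ij}/q_i,\qquad s_i\triangleq J_i-1,\qquad s\triangleq\sum_is_i .
$$
The dimension of the model is $p=s+I-1$. The present survey, of size $n$, gives cell counts $X_{ij}$ with group totals $X_{i\cdot}$. An independent prior survey, of size $n^*$, gives only group counts $X_i^*$. Write
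$$
N\triangleq n+n^*,\qquad \beta\triangleq n^*/n,\qquad \rho\triangleq\beta/(1+\beta).
$$
The present, prior and pooled estimates of $q$ are
$$
k_i\triangleq X_{i\cdot}/n,\qquad y_i\triangleq X_i^*/n^*,\qquad w\triangleq(k+\beta y)/(1+\beta).
$$
With $\widehat p_{ij}\triangleq X_{ij}/X_{i\cdot}$, they give three estimators of $m$:
$$
\widehat m_{ij}\triangleq k_i\widehat p_{ij},\qquad \widehat m^*_{ij}\triangleq y_i\widehat p_{ij},\qquad \widehat m^p_{ij}\triangleq w_i\widehat p_{ij}.
$$
The last is the MLE based on both surveys. The loss of an estimator $\delta$ is
$$
D[\delta:m]\triangleq\sum_{i,j}\delta_{ij}\log(\delta_{ij}/m_{ij}).
$$

As in [14], samples outside $\Omega\triangleq\{X_{i\cdot}>0\text{ for all }i\}$ are discarded, and the risk $ED[\delta:m]$ is the expected loss given $\Omega$. We define the *error probability* by
$$
EP_m(\delta,\epsilon)\triangleq P_m\bigl(\Omega\cap\{D[\delta:m]>\epsilon\}\bigr).
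$$
A discarded sample is never counted as an error, so the effects found below are not caused by empty groups. For fixed $m$, conditioning on $\Omega$ would only multiply $EP_m$ by $1+o(1)$.

Section 2.1 compares the error probabilities of these estimators (Theorems 1–3) and then finds the best compromise between risk and error probability among all estimators (Theorems 4 and 5). Section 2.2 gives examples.

## 2 Main results

### 2.1 Theoretical Result

Unless stated otherwise, limits are taken with $I$ and the $J_i$ fixed and with $n^*=\beta n+O(1)$ for a fixed $\beta\in(0,\infty)$. Rounding $n^*$ affects none of the limits and is ignored in the notation.

Put $d_i\triangleq D[\widehat p_i:p_i]$. By the chain rule, the estimator $(v_i\widehat p_{ij})$ has loss
$$
L(v,d)\triangleq D[v:q]+\sum_iv_id_i .
$$
Define
$$
\Lambda\triangleq D[\widehat m:m]+\beta D[y:q]=D[k:q]+\beta D[y:q]+\sum_ik_id_i .
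$$
There are at most $(N+1)^{p+I-1}$ outcomes $(X,X^*)$. By the method of types [5], each satisfies
$$
(N+1)^{-(p+I-1)}e^{-n\Lambda}\le P_m(\text{outcome})\le e^{-n\Lambda}. \tag{1}
$$
For the present survey alone this gives
$$
EP_m(\widehat m,\epsilon)\le(n+1)^pe^{-n\epsilon}. \tag{2}
$$
We also use the identity
$$
D[k:q]+\beta D[y:q]=(1+\beta)D[w:q]+D[k:w]+\beta D[y:w]. \tag{3}
$$

Write $\|u\|_q^2\triangleq\sum_iu_i^2/q_i$, and similarly for other positive vectors. Let $\Sigma\triangleq\operatorname{diag}(q)-qq^{\mathsf T}$. By the central limit theorem,
$$
U_n\triangleq\sqrt n(w-k),\qquad V_n\triangleq\sqrt n(w-q),\qquad 2\sum_iX_{i\cdot}d_i
$$
converge jointly in law to independent variables $U\sim N(0,\rho\Sigma)$, $V\sim N(0,(1-\rho)\Sigma)$ and $\chi^2_s$. Hence
$$
2nD[\widehat m:m]\Rightarrow\chi^2_s+\chi^2_{I-1},\qquad 2nD[\widehat m^p:m]\Rightarrow\chi^2_s+(1-\rho)\chi^2_{I-1}. \tag{4}
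$$
On this scale pooling is better. The first theorem shows what it does to the guarantee (2).

**Theorem 1.** *Let $n\ge I$, $n^*\ge0$ and $\epsilon>0$. Put*
$$
\pi_j\triangleq\binom{n^*}{j}\Big/\binom Nj,\qquad \Pi\triangleq\max_{0\le j\le n^*}\pi_j\,e^{-N\epsilon/(j+1)} .
$$
*Then*
$$
(N+1)^{-(I+1)}\,\Pi\le\sup_mEP_m(\widehat m^p,\epsilon)\le(N+1)^{p+I}\,\Pi . \tag{5}
$$
*In particular, for fixed $\epsilon$,*
$$
-\log\sup_mEP_m(\widehat m^p,\epsilon)=
\begin{cases}
\dfrac{n\epsilon}{n^*+1}+O(\log n),& n^*\text{ fixed},\\[3mm]
2\sqrt{n\epsilon(1+\beta)\log(1+1/\beta)}+O(\log n),& n^*=\beta n+O(1).
\end{cases} \tag{6}
$$

*Proof.* Put $S_l=X_{l\cdot}+X_l^*$. Fix an outcome in $\Omega$ with $L(w,d)>\epsilon$. Let $i$ minimize $X_{i\cdot}/S_i$, and put $j=\lceil X_i^*/X_{i\cdot}\rceil\le n^*$. Then $X_{l\cdot}\ge S_l/(j+1)$ for every $l$.

The probability of the outcome is a product of three factors: the probability of $(S_l)$, that of $(X_{l\cdot})$ given $(S_l)$, and that of the cell counts given $(X_{l\cdot})$. By the method of types, the product of the first and third is at most
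$$
\exp\Bigl\{-ND[w:q]-\sum_lX_{l\cdot}d_l\Bigr\}\le e^{-NL(w,d)/(j+1)}\le e^{-N\epsilon/(j+1)} .
$$
Given $(S_l)$, the members of group $i$ are a simple random sample of the $N$ units. Arrange them at random on a circle. If exactly $X_{i\cdot}$ of them come from the present survey, then some $j$ consecutive positions hold only prior units. The second factor is therefore at most $N\pi_j$. Summing over outcomes gives the upper bound.

For the lower bound, fix $j$. Take $q_1=(j+1)/N$, let the other $q_l$ be equal, and choose $p_{11}<e^{-N\epsilon/(j+1)}$. Since $j+1$ is a mode of $S_1$, we have $P(S_1=j+1)\ge1/(N+1)$. Moreover,
$$
P(X_{1\cdot}=1\mid S_1=j+1)=\frac{n(j+1)}{N-j}\,\pi_j\ge\frac{\pi_j}N .
$$
Given these events, the remaining $n-1$ present units meet all other groups with probability at least $N^{-(I-1)}$. Independently, the single present unit of group 1 falls in cell $(1,1)$ with probability $p_{11}$. The loss is then at least
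$$
w_1d_1=\frac{j+1}N\log\frac1{p_{11}}>\epsilon .
$$
Letting $p_{11}$ increase to $e^{-N\epsilon/(j+1)}$ proves (5).

For fixed $n^*$, (6) follows from $N^{-n^*}\le\pi_j\le1$. In the second case, $\pi_j\le\rho^j$ for all $j$, and $\log\pi_j=j\log\rho+O(1)$ for $j=O(\sqrt n)$. Minimizing $j\log(1/\rho)+N\epsilon/(j+1)$ gives (6). ∎

The function $(1+\beta)\log(1+1/\beta)$ is decreasing. Thus a larger prior survey gives a weaker guarantee in both cases of (6).

The least favorable $m$ above changes with $n$, but the harm also occurs at every fixed $m$. For Theorems 2 and 3, label the groups so that $q_1=\min_iq_i$. Put
$$
\Delta_i\triangleq-\log\min_jp_{ij},\qquad \epsilon_0\triangleq\min_iq_i\Delta_i .
$$
The range of $D[\,\cdot:p_i]$ is $[0,\Delta_i]$. So $\epsilon<\epsilon_0$ means that an error within any one group can by itself produce a loss above $\epsilon$.

**Theorem 2.** *Fix $m$ and $0<\epsilon<\epsilon_0$. For each of $\widehat m$, $\widehat m^*$ and $\widehat m^p$, the limit of $-n^{-1}\log EP_m$ exists. For $\widehat m$ it is $\epsilon$. Denote the other two by $\gamma^*_\beta$ and $\gamma^p_\beta$. For $0<\beta<\beta'$,*
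$$
\gamma^*_\beta<\gamma^*_{\beta'}<\gamma_\infty<\gamma^p_{\beta'}<\gamma^p_\beta<\epsilon, \tag{7}
$$
*where*
$$
\gamma_\infty\triangleq-\log\bigl(1-q_1+q_1e^{-\epsilon/q_1}\bigr) \tag{8}
$$
*is the common limit of $\gamma^*_\beta$ and $\gamma^p_\beta$ as $\beta\to\infty$.*

*Proof.* **Step 1: the limits.** Let $k,y$ range over probability vectors, and $d$ over $\prod_i[0,\Delta_i]$. If $L(v,d)=\epsilon$, then every $j$ with $v_j\ge q_j$ has $d_j<\Delta_j$, so raising $d_j$ gives $L>\epsilon$. The values of $(k,y,d)$ observable on $\Omega$ become dense as $n\to\infty$. Hence (1) and compactness give
$$
\gamma^p_\beta=\min\{\Lambda:L(w,d)\ge\epsilon\},\qquad \gamma^*_\beta=\min\{\Lambda:L(y,d)\ge\epsilon\}.
$$
For $\widehat m$ the limit is $\min\{\Lambda:L(k,d)\ge\epsilon\}=\epsilon$. The only unconstrained local minimum of $\Lambda$ is $(q,q,0)$, so $L=\epsilon$ at every minimizer.

Let $\mathbf 1_i$ be the $i$-th unit vector, and put $u=\mathbf 1_1-q$. The point
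$$
k=q-\tau u,\qquad y=q+\tau u/\beta,\qquad d=(\epsilon/q_1)\mathbf 1_1
$$
has $w=q$ and $\Lambda=\epsilon-\tau\epsilon(1-q_1)/q_1+O(\tau^2)$. Taking $\tau$ to be a small multiple of $\epsilon$, we obtain
$$
L(w,d)=\epsilon,\qquad \Lambda\le\epsilon-a_0\epsilon^2, \tag{9}
$$
where $a_0>0$ does not depend on $\epsilon<\epsilon_0$. Thus $\gamma^p_\beta<\epsilon$.

**Step 2: the shape of a minimizer for $\widehat m^p$.** Let $(k,y,d)$ be a minimizer. Moving $(k,y)$ toward $(w,w)$ preserves the constraint. If $k_iy_i=0<w_i$, this move changes $\Lambda$ with slope $-\infty$. Hence $k_i,y_i>0$ whenever $w_i>0$.

Suppose $w_i=0$. Choose $j$ with $w_j>q_j$, and move mass $\tau$ from $j$ to $i$ in both $k$ and $y$. Up to $O(\tau)$, this changes $L$ by $\tau\log\tau$ and $\Lambda$ by $(1+\beta)\tau\log\tau$. Raising $d_j$ restores the constraint at a cost of $(k_j/w_j+o(1))\,\tau|\log\tau|$. Since $k_j/w_j<1+\beta$, this contradicts minimality. Therefore all coordinates of $k$ and $y$ are positive, and
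$$
\theta_i\triangleq k_i/w_i\in(0,1+\beta).
$$

Let $r$ minimize $\theta_i$. From (3) and $\sum_ik_id_i\ge\theta_r(\epsilon-D[w:q])$,
$$
\Lambda\ge\theta_r\epsilon+(1+\beta-\theta_r)D[w:q]+D[k:w]+\beta D[y:w]. \tag{10}
$$
As $\Lambda<\epsilon$, we have $\theta_r<1$, so the $\theta_i$ are not all equal.

We claim that $w_r\le q_r$. Otherwise, define a Markov kernel $M$ that keeps $r$ at $r$ with probability $q_r/w_r$ and distributes all remaining mass over $l\ne r$ in proportion to $q_l$. Then $wM=q$ and $(kM)_r=\theta_rq_r$. The point $(kM,yM,(\epsilon/q_r)\mathbf 1_r)$ is feasible. By the data processing inequality, its value of $\Lambda$ is at most $\theta_r\epsilon+D[k:w]+\beta D[y:w]$. This is strictly below the right side of (10), a contradiction.

**Step 3: monotonicity for $\widehat m^p$.** The only nonlinear constraint is $L\ge\epsilon$, and raising a suitable $d_j$ is a feasible direction that strictly increases $L$. The Karush–Kuhn–Tucker conditions therefore hold with a multiplier $\mu\ge0$. With $L_i=\log(w_i/q_i)+d_i$, they read
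$$
\log\theta_i+L_i=\frac{\mu}{1+\beta}L_i+\text{const},\qquad \log\frac{y_i}{q_i}=\frac{\mu}{1+\beta}L_i+\text{const},
$$
$$
\theta_i\le\mu\ \text{ if }d_i>0,\qquad \theta_i\ge\mu\ \text{ if }d_i<\Delta_i .
$$
Subtracting the two equations gives $y_i/k_i\propto e^{d_i}$. Hence $\theta_i=f(d_i)$ for a positive decreasing function $f$ on $[0,\infty)$. Some $d_i$ is positive because the $\theta_i$ are not all equal, and some $d_j$ is below $\Delta_j$. Thus $0<\mu<1+\beta$.

Put $\nu=\mu/(1+\beta-\mu)$. Eliminating $L_i$ and using $\beta y_i=(1+\beta-\theta_i)w_i$, we get
$$
\frac{y_i}{q_i}\propto\theta_i^{-\nu},\qquad \frac{w_i}{q_i}\propto\frac{\theta_i^{-\nu}}{1+\beta-\theta_i}.
$$
The last function of $\theta_i$ decreases on $(0,\mu]$. If $d_i>0$, then $\theta_r\le\theta_i\le\mu$, and so $w_i/q_i\le w_r/q_r\le1$. Also $y\ne q$. Consequently,
$$
\sum_iw_i\log\frac{y_i}{q_i}=-D[q:y]+\nu\sum_{i:\,d_i>0}(w_i-q_i)\log\frac{f(0)}{\theta_i}<0. \tag{11}
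$$

Keep $k,w,d$ fixed, replace $\beta$ by $b$, and take $y(b)=w+(w-k)/b$. This point is feasible for $b$ near $\beta$, and the derivative of its $\Lambda$ at $b=\beta$ is the left side of (11). Thus $\gamma_b^p<\gamma_\beta^p$ for all $b$ slightly larger than $\beta$.

By compactness, $b\mapsto\gamma_b^p$ is lower semicontinuous. It therefore attains its minimum on $[\beta,\beta']$, and by the preceding paragraph it can do so only at $\beta'$. Hence $\gamma^p_{\beta'}<\gamma^p_\beta$.

**Step 4: the limit $\beta\to\infty$ and $\widehat m^*$.** Consider the minimum of $D[k:q]+\sum_ik_id_i$ subject to $\sum_iq_id_i\ge\epsilon$. Minimizing over $k$ gives $-\log\sum_iq_ie^{-d_i}$. The sum is convex and decreasing in $d$, so it is largest at one of the vertices $(\epsilon/q_i)\mathbf 1_i$. Since $x(1-e^{-\epsilon/x})$ increases in $x$, the best vertex has $i=1$. The minimum is therefore $\gamma_\infty$.

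Use the optimal $(k,d)$ with $y=q+(q-k)/\beta$ for $\widehat m^p$, and with $y=q$ for $\widehat m^*$. This gives $\gamma^p_\beta\le\gamma_\infty+O(1/\beta)$ and $\gamma^*_\beta\le\gamma_\infty$. Conversely, minimizers in both problems satisfy $y\to q$ as $\beta\to\infty$. By compactness both rates tend to $\gamma_\infty$.

For $\widehat m^*$, replace $y=q$ by $q+\tau u$, and $d_1$ by $\epsilon/y_1$. This lowers $\Lambda$ by a positive multiple of $\tau$, up to $O(\tau^2)$. Thus $\gamma^*_{\beta'}<\gamma_\infty$, and every minimizer for $\beta'$ has $y\ne q$. The same point is feasible for $\beta<\beta'$ and has a strictly smaller $\Lambda$. This completes (7). ∎

We make two observations.

- For $n=90$, the last ten rows of Table 1 in [14] show that $\widehat m$ is best, $\widehat m^p$ worsens with $n^*$, and $\widehat m^*$ is worst but improves with $n^*$. For the risk, that ordering disappears in large samples. By (7), it is the large-sample ordering of the error probabilities in every table.
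- Pooling lets a group be undersampled and badly estimated while still receiving nearly its full weight. For $\widehat m$, undersampling lowers the weight in the same proportion. Sheena [14] identified this mechanism in the second-order term of the risk. Here it determines the leading exponent.

By (4), pooling helps at tolerances of order $1/n$. By (7), it hurts at small fixed tolerances. The next theorem locates the change.

**Theorem 3.** *Fix $m$. Let $B$ have the Dirichlet distribution with parameters $s_1/2,\dots,s_I/2$, and put $\sigma(B)\triangleq\sum_iB_i^2/q_i-1$.*

*(i) If $t=n\epsilon\to\infty$ and $t=o(n^{3/5})$, then*
$$
\frac{EP_m(\widehat m^p,\epsilon)}{EP_m(\widehat m,\epsilon)}\sim\frac{\Gamma(p/2)}{\Gamma(s/2)}\,(\rho t)^{-(I-1)/2}\;E\exp\Bigl\{\frac{\rho t^2}{2n}\sigma(B)\Bigr\}. \tag{12}
$$

*(ii) Put*
$$
\epsilon_n\triangleq\sqrt{\frac{(I-1)q_1}{2\rho(1-q_1)}\cdot\frac{\log n}n}.
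$$
*For any $a>0$ and $0<\eta<1$, the following hold for all large $n$:*
$$
\begin{aligned}
EP_m(\widehat m^p,\epsilon)&<EP_m(\widehat m,\epsilon)&&\text{for all }\ a/n\le\epsilon\le(1-\eta)\epsilon_n,\\
EP_m(\widehat m^p,\epsilon)&>EP_m(\widehat m,\epsilon)&&\text{for all }\ (1+\eta)\epsilon_n\le\epsilon\le(1-\eta)\epsilon_0 .
\end{aligned}
$$

*Proof.* (i) Let $Q_\alpha$ be the upper tail function of the gamma law with shape $\alpha$ and unit scale. Since $P(\Omega^c)$ is exponentially small in $n$, Lemma 1 in the Appendix gives
$$
EP_m(\widehat m,\epsilon)\sim t^{p/2-1}e^{-t}/\Gamma(p/2). \tag{13}
$$

Put $h=\sqrt{t/n}$ and $z=(U_n,V_n)$. By Hoeffding's inequality, there is a constant $A$ such that the event $\mathcal G=\{|k-q|\le Ah,\ |y-q|\le Ah\}$ has $P(\mathcal G^c)=O(e^{-2t})$. We have
$$
nD[\widehat m^p:m]=nD[w:q]+\sum_i\frac{w_i}{k_i}\,X_{i\cdot}d_i ,
$$
and given $(k,y)$ the variables $X_{i\cdot}d_i$ are independent.

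Fix $(k,y)$ in $\mathcal G$. If we condition on all but the $i$-th of these variables, the error event has the form $X_{i\cdot}d_i>x$ with $x\le2t$. By Lemma 1 we may therefore replace them, one at a time, by independent gamma variables of shapes $s_i/2$. This changes the conditional probability by a uniform factor $1+o(1)$.

The sum of these gamma variables is independent of their proportions, which have the law of $B$. The conditional error probability is thus $(1+o(1))E_B\,Q_{s/2}(x)$, where
$$
x=\frac{t-nD[w:q]}{\sum_iB_iw_i/k_i}=t-F_B(z)+O(h|z|^2),
$$
$$
F_B(z)=\frac12\|V_n\|_q^2+\frac t{\sqrt n}\sum_i\frac{B_iU_{n,i}}{q_i}.
$$
On $\mathcal G$ we have $x\le t(1+O(h))$. Since $s\ge2$, the function $e^xQ_{s/2}(x)$ is nondecreasing on the real line. Hence
$$
Q_{s/2}(x)\le(1+o(1))\,t^{s/2-1}e^{-x}/\Gamma(s/2).
$$
Asymptotic equality holds when $|z|\le t^{1/3}$, because then $x\sim t$.

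It remains to sum over $(k,y)$. On $\mathcal G$, Stirling's formula shows that the probability of a value of $z$ is $\exp\{O(h+h|z|^2)\}$ times the mass that the law of $(U,V)$ gives to its lattice cell. Across such a cell, $F_B$ varies by $O(h)$. The relevant normal integral is
$$
E\,e^{F_B(U,V)}=\rho^{-(I-1)/2}\exp\Bigl\{\frac{\rho t^2}{2n}\sigma(B)\Bigr\}.
$$
Its integrand is proportional to a normal density with a fixed covariance, centered at distance $O(t/\sqrt n)=o(t^{1/3})$ from the origin. Restricting it to $|z|\le t^{1/3}$ therefore has a vanishing relative effect. Inserting a factor $\exp\{O(h|z|^2)\}$ changes its logarithm by $O(h(1+t^2/n))=o(1)$.

These estimates are uniform in $B$. Since $\sigma\ge0$, the contribution of $\mathcal G^c$ is negligible. Thus
$$
EP_m(\widehat m^p,\epsilon)\sim\frac{t^{s/2-1}e^{-t}}{\Gamma(s/2)}\,\rho^{-(I-1)/2}\,E\exp\Bigl\{\frac{\rho t^2}{2n}\sigma(B)\Bigr\},
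$$
and division by (13) gives (12).

(ii) By passing to subsequences, it suffices to treat three cases.

If $t$ has a finite positive limit, the assertion follows from (4).

Next, let $t\to\infty$ with $t\le n^{0.55}$. The maximum of $\sigma$ on the simplex is $\sigma_1=(1-q_1)/q_1$, and $B$ has full support. The logarithm of the expectation in (12) is therefore at most $\rho\sigma_1t^2/(2n)$, and it is asymptotic to this value when $t^2/n\to\infty$. The quotient
$$
\frac{\rho\sigma_1t^2/(2n)}{\frac12(I-1)\log t}
$$
increases in $t\ge2$, and at $t=(1\pm\eta)n\epsilon_n$ it tends to $(1\pm\eta)^2$. So (12) tends to zero in the first range of the theorem and to infinity in the second.

Finally, let $t>n^{0.55}$. Take the point (9) with $\epsilon+(\log n)^2/n$ in place of $\epsilon$, and round it to an outcome in $\Omega$. Rounding changes $nL$ and $n\Lambda$ by $O(\log n)$. By (1),
$$
EP_m(\widehat m^p,\epsilon)\ge\exp\{-n\epsilon+a_0n\epsilon^2-O(\log^2n)\}.
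$$
Since $n\epsilon^2>n^{0.1}$, this exceeds the right side of (2). ∎

We now ask whether another estimator can do better. The harm comes from large ratios $w_i/k_i$, which suggests bounding them. For $c\ge0$, put $\kappa=1+c/\sqrt n$ and define on $\Omega$
$$
v_i\triangleq\min(\kappa k_i,\lambda w_i),\qquad \widehat m^{(c)}_{ij}\triangleq v_i\widehat p_{ij}, \tag{14}
$$
where $\lambda$ is the smallest number for which $\sum_iv_i=1$. Trimming and redistributing weights is standard in survey practice (Potter [13]), and it resembles the limited translation rules of Efron and Morris [6]. We show that it is optimal for the present problem.

Put
$$
\mathcal K_c\triangleq\Bigl\{u:\sum_iu_i=0,\ u_i\le cq_i\text{ for all }i\Bigr\},
$$
$$
R_c(q)\triangleq s+(1-\rho)(I-1)+E\min_{u\in\mathcal K_c}\|U-u\|_q^2 .
$$
As $c$ grows, $R_c$ decreases from $R_0=p$ to $R_\infty=s+(1-\rho)(I-1)$, without reaching $R_\infty$ at any finite $c$. These two endpoints are the limits of $2n$ times the risks of $\widehat m$ and $\widehat m^p$ found in [14].

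**Theorem 4.** *For all $n\ge I$, $n^*\ge1$, $m$ and $\epsilon>0$,*
$$
EP_m(\widehat m^{(c)},\epsilon)\le(N+1)^{p+I-1}e^{-(n-c\sqrt n)\epsilon}. \tag{15}
$$
*For each fixed $m$ and $c$, we have $2n\,ED[\widehat m^{(c)}:m]\to R_c(q)$.*

*Proof.* Let $v'$ be a probability vector with $v'_i\le\kappa k_i$ for all $i$. For a convex function $\phi$ that is differentiable at $\lambda$ and at each $v_i/w_i$,
$$
\sum_iw_i\Bigl\{\phi\Bigl(\frac{v'_i}{w_i}\Bigr)-\phi\Bigl(\frac{v_i}{w_i}\Bigr)\Bigr\}\ge\sum_i\Bigl\{\phi'\Bigl(\frac{v_i}{w_i}\Bigr)-\phi'(\lambda)\Bigr\}(v'_i-v_i)\ge0. \tag{16}
$$
The last inequality holds because $v_i<\lambda w_i$ implies $v_i=\kappa k_i\ge v'_i$.

We claim that
$$
D[v:q]\le D[k:q]+\beta D[y:q]. \tag{17}
$$
Since $(1+\beta)w_i\ge k_i$, we have $\lambda\le1+\beta$. If equality holds, then $v=k$ and (17) is clear. Otherwise, let $y'=((1+\beta)w-v)/\beta$, which is a probability vector. Apply (16) with $v'=k$ and
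$$
\phi(x)=x\log x+(1+\beta-x)\log\frac{1+\beta-x}\beta .
$$
This gives $D[v:w]+\beta D[y':w]\le D[k:w]+\beta D[y:w]$. The pairs $(v,y')$ and $(k,y)$ have the same pooled value $w$, so (3) yields (17).

From (17) and $v_i\le\kappa k_i$,
$$
D[\widehat m^{(c)}:m]\le\kappa\Lambda . \tag{18}
$$
By (1), each outcome with loss above $\epsilon$ has probability at most $e^{-n\epsilon/\kappa}$. Since $n/\kappa\ge n-c\sqrt n$, we obtain (15).

With $\phi(x)=(x-1)^2$, (16) says that $\sqrt n(v-k)$ is the point of $\{u:\sum_iu_i=0,\ u_i\le ck_i\}$ nearest to $U_n$ in $\|\cdot\|_w$. It therefore converges in law to the projection $U^c$ of $U$ on $\mathcal K_c$ in $\|\cdot\|_q$. Hence
$$
2nD[\widehat m^{(c)}:m]\Rightarrow\|V+U^c-U\|_q^2+\chi^2_s ,
$$
and the limit has mean $R_c(q)$. Finally, $n\Lambda$ is at most the sum of the Pearson statistics of the two surveys, whose second moments are bounded. Thus (18) gives uniform integrability. ∎

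By (15), the trimmed estimator keeps the exponent of an unpooled sample of size $n-c\sqrt n$. The last theorem shows that no estimator obtains more for that price. It covers all estimators, whether or not they have a two-stage form. Its hypothesis concerns a single tolerance and need not hold uniformly in $m$.

**Theorem 5.** *Let $\delta_n=\delta_n(X,X^*)$ be any estimators, and let $c$ be real. Suppose that for one $\epsilon>0$ and each fixed $m$,*
$$
EP_m(\delta_n,\epsilon)\le\exp\{-(n-c\sqrt n)\epsilon+o(\sqrt n)\}. \tag{19}
$$
*Then $c\ge0$, and for Lebesgue almost every $m$,*
$$
\limsup_{n\to\infty}2n\,ED[\delta_n:m]\ge R_c(q). \tag{20}
$$

The almost-everywhere form of (20) follows the classical treatment of superefficiency (Bahadur [4]).

*Proof.* Outside $\Omega$, set $\delta_n=\widehat m$. Let $\bar P$ be the joint law of $m$ and the data when $m$ is uniform on the simplex. Write $\delta_{i\cdot}$ for the group totals of $\delta_n$.

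**Step 1: (19) forces trimming.** We show that for every $i$ and every $c'>c$,
$$
\bar P\bigl(\delta_{i\cdot}>(1+c'/\sqrt n)k_i\bigr)\to0. \tag{21}
$$
Choose $c<c_1<c_2<c'$, and put
$$
\mathcal B_n=\bigl\{m:EP_m(\delta_n,\epsilon)>e^{-(n-c_1\sqrt n)\epsilon}\bigr\}.
$$
By (19) and dominated convergence, the volume of $\mathcal B_n$ tends to zero.

Under $\bar P$, the vector $\widehat m$ is uniform on its $\binom{n+p}p$ possible values. Also $|y-k|\le n^{-1/2}\log n$ with probability tending to one. Call a value of $\widehat m$ *bad* if the event in (21) occurs for some such $y$. It suffices to show that each compact subset of the open simplex contains $o(n^p)$ bad values.

Take a bad $\widehat m$ in this compact set, together with a corresponding $y$. Let $\widetilde m$ be any point of the lattice cell around $\widehat m$. In the first $p$ coordinates, this cell is a cube of volume $n^{-p}$. Let $\widetilde q$ be the group totals of $\widetilde m$, and put
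$$
a=\widetilde m_{i1}/\widetilde q_i,\qquad \epsilon'=(1-c_2/\sqrt n)\epsilon .
$$
Let $b^-<a<b^+$ be the two solutions of
$$
\widetilde q_i\,D[(a,1-a):(b,1-b)]=\epsilon' .
$$
Form $m^\pm$ from $\widetilde m$ by multiplying cell $(i,1)$ by $b^\pm/a$ and the other cells of group $i$ by $(1-b^\pm)/(1-a)$. Both points have group totals $\widetilde q$, satisfy $D[\widetilde m:m^\pm]=\epsilon'$, and stay in a fixed compact subset of the open simplex.

The vectors $\ell^\pm=\log(\widetilde m/m^\pm)$ vanish outside group $i$. Inside it, each takes one value on the first cell and another on the remaining cells. These two values are in opposite order for the two signs. Some convex combination of $\ell^+$ and $\ell^-$ is therefore constant on group $i$. Pairing with $\widetilde m$ shows that the constant is $\epsilon'/\widetilde q_i$.

Since $D[\delta_n:m^\pm]=D[\delta_n:\widetilde m]+\langle\delta_n,\ell^\pm\rangle$, for large $n$ we get
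$$
\max_\pm D[\delta_n:m^\pm]\ge\frac{\epsilon'\delta_{i\cdot}}{\widetilde q_i}\ge\epsilon\Bigl(1+\frac{c'-c_2}{\sqrt n}-O(n^{-1})\Bigr)>\epsilon .
$$
Our outcome is thus an error under $m^+$ or under $m^-$. By (1), its probability under either is at least $\exp\{-n\epsilon'-O(\log^2n)\}$. Because $c_2>c_1$, one of $m^+$ and $m^-$ belongs to $\mathcal B_n$.

Use as coordinates $a$, the group totals, the conditional distributions in the other groups, and the proportions among the remaining cells of group $i$. The maps $\widetilde m\mapsto m^\pm$ change only $a$. For $b=b^\pm$, implicit differentiation gives
$$
\frac{\partial b}{\partial a}=b(1-b)\frac{\operatorname{logit}b-\operatorname{logit}a}{b-a}\ge4b(1-b).
$$
Both maps are therefore injective, with Jacobians bounded below on compact sets, uniformly in $n$. The cells of the bad values thus have total volume $O(\operatorname{vol}\mathcal B_n)=o(1)$. This proves (21).

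Since $\sum_i\delta_{i\cdot}=\sum_ik_i=1$, (21) cannot hold for all $i$ with $c'<0$. Hence $c\ge0$.

**Step 2: the risk.** Suppose (20) fails on a set of positive volume. Then there are $\eta>0$ and a compact set $A$ of positive volume in the open simplex such that, for all large $n$,
$$
2n\,ED[\delta_n:m]\le R_c(q)-\eta\qquad\text{for all }m\in A. \tag{22}
$$
The posterior mean of $m$ under $\bar P$ is
$$
\bar m_{ij}=\frac{X_{i\cdot}+X_i^*+J_i}{N+p+1}\cdot\frac{X_{ij}+1}{X_{i\cdot}+J_i},
$$
which differs from $\widehat m^p_{ij}$ by $O_p(1/n)$. Put
$$
W_n=\sqrt n(\bar m-m),\qquad Z_n=\sqrt n(\delta_n-\bar m).
$$
Then $\bar E[W_n\mid X,X^*]=0$ and $\bar E|W_n|^2\le n\bar E|\widehat m-m|^2\le1$.

Condition on $m\in A$. By (22) and Pinsker's inequality, $Z_n+W_n$ is tight. Along a subsequence, therefore,
$$
(m,Z_n,U_n,W_n)\Rightarrow(m,Z,U,W).
$$
By the central limit theorem, $U\sim N(0,\rho\Sigma)$ given $m$, and $E[\|W\|_m^2\mid m]=s+(1-\rho)(I-1)$.

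Let $Z_f$ be the vector of group totals of $Z$. By (21), $U+Z_f\in\mathcal K_c$ almost surely. The Cauchy–Schwarz inequality then gives
$$
\|Z\|_m^2\ge\|Z_f\|_q^2\ge\min_{u\in\mathcal K_c}\|U-u\|_q^2 . \tag{23}
$$

Next we show that $E[W\mid m,Z,U]=0$. Let $f$ be bounded and continuous, and put $f_n=f(\widehat m,Z_n,U_n)$. For any continuous $g$ on the closed simplex, $g(\widehat m)f_n$ is a function of the data. Hence
$$
\bigl|\bar E[1_A(m)f_nW_n]\bigr|=\bigl|\bar E[(1_A(m)-g(\widehat m))f_nW_n]\bigr|\le\sup|f|\,\bigl\{\bar E(1_A(m)-g(\widehat m))^2\bigr\}^{1/2}.
$$
The right side converges to $\sup|f|\,\|1_A-g\|_{L^2}$, which can be made arbitrarily small. Since $W_n$ is uniformly integrable, $E[f(m,Z,U)W]=0$, as required.

Finally, $2nD[\delta_n:m]1_\Omega\Rightarrow\|Z+W\|_m^2$. By Fatou's lemma and (23), along the subsequence,
$$
\liminf\bar E\bigl[2n\,ED[\delta_n:m]\bigm|m\in A\bigr]\ge E\|Z\|_m^2+E\|W\|_m^2\ge\bar E[R_c(q)\mid m\in A].
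$$
This contradicts (22). ∎

Theorems 4 and 5 have the following consequences.

- Suppose that, at one tolerance and at every $m$, an estimator has error probability at most $e^{o(\sqrt n)}$ times that of $\widehat m$. By (2), it satisfies (19) with $c=0$. Since $R_0=p$, it gains nothing from the prior survey in the first-order term of the risk, for almost every $m$.
- An estimator with the first-order risk of $\widehat m^p$ satisfies (19) for no finite $c$.
- If $c=c_n\to\infty$ with $c_n=o(\sqrt n)$, then (14) equals $\widehat m^p$ with probability tending to one. By (18) it has the same first-order risk, and by (15) it keeps the exponential rate $\epsilon$ uniformly in $m$.

### 2.2 Examples

All numbers below are calculated from the formulas, without simulation.

*Example 1: A 2 by 2 table.* Let $n=n^*=10^4$ and $\epsilon=0.01$. Agrawal [1, Theorem I.2] proved that $P(D[\widehat m:m]\ge\epsilon)\le e^{-n\epsilon}(en\epsilon/p)^p$ for $\epsilon>p/n$. Hence
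$$
EP_m(\widehat m,\epsilon)<3\times10^{-38}\quad\text{for every }m .
$$
Now take $q_1=17/20000$ and $p_{11}=7\times10^{-6}$. On the event $X_{11}=X_{1\cdot}=1$, $X_1^*=16$, the pooled loss exceeds $0.01$. This event alone gives
$$
EP_m(\widehat m^p,\epsilon)>8\times10^{-11}.
$$

*Example 2: The three tables of [14].* By Theorem 2, $\widehat m$ with about $(\gamma^p_\beta/\epsilon)n$ observations has the same error exponent as $\widehat m^p$ with $n$ present observations. This is the analogue of the required sample size in [14]. Table 1 gives the limiting fraction for a very large prior survey. It compares exponents only, and polynomial factors matter at moderate $n$.

Table 1. Values of $\gamma_\infty/\epsilon$. The dash marks a tolerance above $\epsilon_0$.

| Table in [14] | $q_1$ | $\epsilon_0$ | $\epsilon=0.01$ | $\epsilon=0.03$ | $\epsilon=0.1$ |
|---|---|---|---|---|---|
| Uniform 100 by 2 | 0.5 | 2.30 | 0.995 | 0.985 | 0.950 |
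| Breast cancer | 0.021 | 0.035 | 0.80 | 0.54 | – |
| Household | 0.02826 | 0.137 | 0.85 | 0.62 | 0.28 |

For the household table at $\epsilon=0.1$, pooling with a census of the age groups is asymptotically as harmful as discarding 72% of the present sample.

*Example 3: Trimming with two equal groups.* For $q=(1/2,1/2)$ and a standard normal variable $\xi$,
$$
R_c=R_\infty+E\bigl(\sqrt\rho\,|\xi|-c\bigr)_+^2 .
$$
The choice $c=\sqrt\rho$ keeps about 85% of the first-order gain of pooling. Its cost in the exponent of (15) is $\sqrt{\rho n}$ observations. The choice $c=2\sqrt\rho$ keeps about 99% of the gain.

## 3 Conclusion

Judged by risk, the harm done by a coarse prior survey disappears as the present survey grows. Judged by error probability, it persists.

- Pooling destroys the uniform exponential guarantee of the MLE when the two surveys have comparable sizes (Theorem 1).
- At every fixed table and every tolerance below $\epsilon_0$, a larger prior survey gives the pooled MLE a strictly worse exponential rate (Theorem 2).
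- Benefit changes to harm at the tolerance $\epsilon_n$ (Theorem 3).
- Any first-order use of the prior survey costs at least order $\sqrt n$ observations in the error exponent. For a cost of $c\sqrt n$, the best first-order risk is $R_c(q)/(2n)$ (Theorems 4 and 5).

When a survey must meet a tolerance with high confidence, we therefore suggest choosing the affordable cost $c\sqrt n$ first and then using the trimmed estimator (14). Our results concern full second-stage models and, in the limit statements, tables of fixed size. Submodels and growing tables are not covered.

## Appendix

Approximations of the following kind are known; see Woodroofe [16] and Kallenberg [10]. We include a proof of the form used above.

**Lemma 1.** *Let $\widehat a$ be the empirical distribution of $n$ draws from a fixed positive probability vector $a$ on $r+1\ge2$ cells. Then, uniformly in real $x\le n^{2/3}$,*
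$$
P(nD[\widehat a:a]>x)=(1+o(1))\,Q_{r/2}(x).
$$

*Proof.* When $x$ stays bounded above, this follows from $2nD[\widehat a:a]\Rightarrow\chi^2_r$ and the continuity of the limit law. So let $x\to\infty$, and put $h=\sqrt{x/n}\to0$.

Since $D[u:a]\le\|u-a\|_a^2$, Hoeffding's inequality gives a constant $A\ge2$ with
$$
P(nD[\widehat a:a]>Ax)=O(e^{-2x}).
$$
If $nD[u:a]\le Ax+1$, then $|u-a|=O(h)$ by Pinsker's inequality. At lattice points $u$ of this region, Stirling's formula gives
$$
P(\widehat a=u)=(1+O(h))\,(2\pi n)^{-r/2}\Bigl(\prod_ja_j\Bigr)^{-1/2}e^{-nD[u:a]} .
$$
Across a lattice cell, which has volume $n^{-r}$, the function $nD[u:a]$ varies by $O(h)$. Hence $P(x<nD[\widehat a:a]\le Ax)$ lies between two expressions of the form
$$
(1+O(h))\Bigl(\frac n{2\pi}\Bigr)^{r/2}\Bigl(\prod_ja_j\Bigr)^{-1/2}\int_{x+O(h)<nD[u:a]\le Ax+O(h)}e^{-nD[u:a]}\,du .
$$
By the Morse lemma, there are smooth coordinates $\zeta$ near $a$ in which $D[u:a]=|\zeta|^2/2$. The Hessian of $D[\,\cdot:a]$ at $a$ has determinant $1/\prod_ja_j$, so $du=(1+O(h))(\prod_ja_j)^{1/2}d\zeta$ on the region of integration. Both expressions therefore equal
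$$
(1+O(h))\bigl\{Q_{r/2}(x+O(h))-Q_{r/2}(Ax+O(h))\bigr\}=(1+o(1))\,Q_{r/2}(x).
$$
Since $e^{-2x}=o(Q_{r/2}(x))$, the lemma follows. ∎
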